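# On the Loss of the S-Procedure with Polynomial Multipliers over Intersections of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine asymptotically how well the Lasserre hierarchy describes, in the worst case, the cone of quadratic functions that are nonnegative on a bounded, strictly feasible intersection of $m$ possibly degenerate ellipsoids. Let $1\le d\le m$. If a quadratic function remains nonnegative when each ellipsoid is enlarged about its center by the factor $\sqrt{2\ln(m/d)}+13$, then it has a certificate of degree $2d$. For maximizing a quadratic form over concentric ellipsoids, the worst-case ratio of level $d$ is $(2+o(1))\ln(m/d)$ as $m/d\to\infty$, uniformly in $d$. The lower bound already holds for the cube. The same ratio is achieved by solving $2^{O(d)}$ convex programs of polynomial size, whereas no LMI description of the cone of size polynomial in $m$ guarantees $(2-\epsilon)\ln m$. The main tool is a rank-one decomposition whose loss depends on the largest eigenvalue of a normalized matrix, rather than on the number of constraints.

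**Keywords:** LMI, S-Procedure, Lasserre Hierarchy, Quadratic Functions, Matrix Decomposition.

**AMS subject classification:** 90C22, 90C20, 90C23.

## 1 Introduction

Many problems in control, robust optimization and nonlinear programming ask which quadratic functions are nonnegative on a given domain. For a single quadratic constraint, Yakubovich's S-procedure [23] answers with a linear matrix inequality (LMI). Sturm and Zhang [21] studied the cone of all such functions by decomposing dual matrices into rank-one terms, and obtained an LMI for an ellipsoid cut by a half-space. Optimization over two ellipsoids, which they left open, is now known to be polynomially solvable to any accuracy [4]; see [5] for recent relaxations.

For many ellipsoids one must accept a loss. Nemirovski, Roos and Terlaky [14] considered the maximum of a quadratic form over $m$ concentric ellipsoids. They showed that the S-procedure overestimates it by a factor of at most $2\ln(2m\mu)$, where $\mu$ is the smaller of $m$ and the largest rank of a constraint, and that logarithmic growth does occur. See [3, 6] for related results.

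The standard remedy is to use sums of squares as multipliers [11, 15]. Convergence rates for this hierarchy, such as [8, 19], measure the error against the range of the objective and take effect at levels proportional to the dimension. Lower bounds for systems of random slabs are known at levels up to a small power of the dimension [9]. To our knowledge, it was not known how the logarithmic loss depends on the level.

We settle this dependence, including the leading constant. Consider any bounded, strictly feasible intersection of $m$ ellipsoids, and any level $1\le d\le m$. Theorem 1 shows that this level loses no more than an enlargement of the ellipsoids by $\sqrt{2\ln(m/d)}+13$. For quadratic forms over concentric ellipsoids, the ratio is therefore at most $(2+o(1))\ln(m/d)$ as $m/d\to\infty$. Theorem 2 gives a matching lower bound. Thus, for fixed $0<\delta<1$, level $\lceil m^\delta\rceil$ removes asymptotically the fraction $\delta$ of the worst-case loss, and level $\lceil\delta m\rceil$ leaves a bounded loss in every dimension. Theorem 3 shows that no other LMI description of polynomial size improves on the leading term $2\ln m$.

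Several ideas come from elsewhere. Reweighting a moment solution to reduce its covariance is due to [2, 1]; see [7] for operator norm bounds for probability measures, and [16] for the kernel that we adapt. Projecting a Gaussian vector onto a convex set is Rothvoss's approach [17] to Spencer's theorem [20]. We replace the projection by a barrier, which controls the covariance in every direction, as indefinite objectives require. The lower bounds use the parity construction of [10, 18, 22] and the lifting theorem of [13].

Section 2 contains definitions. Section 3 moves a Gaussian vector into an intersection of ellipsoids. Section 4 derives two decompositions and the upper bound, and Section 5 applies them to optimization. Section 6 proves the lower bounds and can be read directly after Section 2. Section 7 concludes.

**Notation.** We write $X\bullet Y=\operatorname{tr}XY$ for symmetric matrices, and $X\succeq Y$ if $X-Y$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$, and $\triangle$ denotes symmetric difference. SOS stands for a sum of squares of polynomials.

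## 2 Preliminaries

Given matrices $F_j$ and vectors $c_j$, $j=1,\dots,m$, let

$$q_j(x)=1-\|F_jx+c_j\|^2,\qquad D_\rho=\{x\in\mathbb R^n\mid \|F_jx+c_j\|\le\rho\ \ \forall j\},\qquad D=D_1 .$$

Slabs and cylinders are allowed. Put $G_j=F_j^{\rm T}F_j$. We assume throughout that $\sum_jG_j\succ0$, so that $D$ is bounded, and that some $\bar x$ satisfies $q_j(\bar x)>0$ for all $j$. The *concentric* case is $c_j=0$ for all $j$; then $D_\rho=\rho D$.

As in [21], $\mathcal{FC}_+(D)$ is the cone of quadratic functions that are nonnegative on $D$. The certificates of level $d$ form the cone

$$\mathcal M_d=\Big\{\sigma_0+\sum_{j=1}^m\sigma_jq_j\ \Big|\ \sigma_j\text{ SOS},\ \deg\sigma_0\le2d,\ \deg\sigma_j\le 2d-2\ (j\ge1)\Big\}.$$

Membership is an LMI condition, and $d=1$ is the S-procedure. A *pseudo-expectation of level $d$* is a linear functional $L$ on the polynomials of degree at most $2d$ with $L(1)=1$ and $L\ge0$ on $\mathcal M_d$.

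**Lemma 1** *A quadratic function $f$ belongs to $\mathcal M_d$ if $L(f)\ge0$ for all pseudo-expectations of level $d$.*

**Proof.** Integration over a small ball around $\bar x$ bounds the SOS multipliers of any convergent sequence in $\mathcal M_d$, so this cone is closed. If $f\notin\mathcal M_d$, take a separating functional, add a small multiple of the evaluation at $\bar x$, and normalize. **Q.E.D.**

In Sections 2–5 we choose affine coordinates in which $\sum_jF_j^{\rm T}c_j=0$ and

$$\sum_jG_j=I,\qquad\text{so that}\qquad m-\|x\|^2=\sum_jq_j(x)+\sum_j\|c_j\|^2. \tag{1}$$

In the concentric case this change of coordinates is linear.

**Lemma 2** *Let $p$ be a univariate polynomial of degree at most $d-1$ that is nonnegative on $[0,1]$, and let $\ell$ be an affine function. Then $p(\|x\|^2/m)\,\ell(x)^2\in\mathcal M_d$.*

**Proof.** By the Markov–Lukács theorem, $p(t)$ equals $a^2+t(1-t)b^2$ or $ta^2+(1-t)b^2$ for polynomials $a,b$, with no term of degree above $\deg p$. Substitute the SOS $t=\|x\|^2/m$ and use (1). **Q.E.D.**

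We need three classical facts about a standard Gaussian vector $g$ and a 1-Lipschitz function $h$. The Poincaré inequality gives $\operatorname{Var}h(g)\le1$. Integration by parts gives $\mathbb E[h(g)g]=\mathbb E\nabla h(g)$. The isoperimetric inequality [12, Section 1.1] gives

$$\mathbb P\{h(g)\le c\}\ge\tfrac12\quad\Longrightarrow\quad\mathbb P\{h(g)>c+u\}\le e^{-u^2/2}\quad(u\ge0). \tag{2}$$

## 3 Gaussian Vectors in Quadratically Constrained Sets

The factor $\ln m$ in [14] comes from requiring a Gaussian vector to satisfy all constraints at once. We allow violations and repair them. The next lemma shows that the repair hardly changes the covariance.

**Lemma 3** *Let $A_1,\dots,A_m\succeq0$ satisfy $\operatorname{tr}A_j\le1$ and $\sum_jA_j\preceq BI$. Let $a\ge4$ and suppose that $\eta:=Be^{-a^2/2}<1$. There is a continuous map $y:\mathbb R^n\to\mathbb R^n$ with $y(g)^{\rm T}A_jy(g)\le(a+3)^2$ for all $g$ and $j$, such that for standard Gaussian $g$,*

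$$(1-\eta)^2I\preceq\mathbb E\,y(g)y(g)^{\rm T}\preceq I .$$

**Proof.** Put $b=a+2$. Define $\psi=0$ on $[0,b]$ and

$$\psi(b+u)=-\ln(1-u)-u-u^2/2,\qquad 0\le u<1 .$$

This function is convex and $C^2$, and $\psi''(b+u)=(1-u)^{-2}-1$ is increasing. Let $r_j(y)=\|A_j^{1/2}y\|$ and $\Psi(y)=\sum_j\psi(r_j(y))$. Then $\Psi$ is even, convex and $C^2$ on $\Omega=\{y\mid r_j(y)<a+3\ \forall j\}$, and tends to infinity at the boundary. Define

$$y(g)=\arg\min_{y\in\Omega}\ \tfrac12\|y-g\|^2+\Psi(y). \tag{3}$$

This map is odd and satisfies $y+\nabla\Psi(y)=g$. By the inverse function theorem it is $C^1$, with Jacobian

$$J=(I+\nabla^2\Psi(y))^{-1},\qquad 0\prec J\preceq I.$$

The Poincaré inequality now gives $\mathbb E\,yy^{\rm T}\preceq I$. In particular $\mathbb E\,r_j(y)^2\le1$, so that $\mathbb P\{r_j(y)\le2\}\ge3/4$.

Fix $j$. Where $r=r_j(y)>0$, let $v=A_jy/r$ be the gradient of $r_j$. Then $vv^{\rm T}\preceq A_j\preceq I$ and

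$$\nabla^2(\psi\circ r_j)=\psi''(r)vv^{\rm T}+\frac{\psi'(r)}r(A_j-vv^{\rm T}).$$

Since $0\le\psi'(r)\le r\psi''(r)$, we obtain

$$\psi''(r)vv^{\rm T}\preceq\nabla^2(\psi\circ r_j)\preceq\psi''(r)A_j. \tag{4}$$

To estimate $\mathbb E\,\psi''(r)$, consider

$$h(g)=\int_0^{r_j(y(g))}\sqrt{1+\psi''(t)}\,dt .$$

Where $h>0$, the relation $J^2\preceq J$ and the left inequality in (4) give

$$\|\nabla h\|^2=(1+\psi'')\,v^{\rm T}J^2v\le(1+\psi'')\,v^{\rm T}(I+\psi''vv^{\rm T})^{-1}v=\frac{(1+\psi'')\|v\|^2}{1+\psi''\|v\|^2}\le1 .$$

As $h$ is continuous and nonnegative, it is 1-Lipschitz. Moreover, $h=r$ when $r\le b$, and $\psi''(r)=e^{2\max(h-b,0)}-1$. Applying (2) with $c=2$ yields

$$\mathbb E\,\psi''(r)=\int_0^\infty2e^{2u}\,\mathbb P\{h>b+u\}\,du\le\int_0^\infty2e^{2u-(a+u)^2/2}\,du\le\frac{2e^{-a^2/2}}{a-2}\le e^{-a^2/2}.$$

Summing the right inequality in (4) over $j$, we find $\mathbb E\nabla^2\Psi(y)\preceq\eta I$. Since $J\succeq I-\nabla^2\Psi(y)$, it follows that $\mathbb EJ\succeq(1-\eta)I$. For a unit vector $w$, the Cauchy–Schwarz inequality and integration by parts give

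$$\mathbb E(w^{\rm T}y)^2\ge\big(\mathbb E\,(w^{\rm T}y)(w^{\rm T}g)\big)^2=\big(w^{\rm T}(\mathbb EJ)w\big)^2\ge(1-\eta)^2.$$

**Q.E.D.**

## 4 Dual Matrix Decompositions

### 4.1 Matrices with small eigenvalues

Let $D^\circ=\{z\mid z^{\rm T}G_jz\le1\ \forall j\}$ be the intersection of the ellipsoids after each has been centered at the origin. For $B\ge1$ define

$$\mathcal X(B)=\{X\mid 0\preceq X\preceq BI,\ G_j\bullet X\le1\ \forall j\},\qquad\kappa(B)=\sqrt{2\ln B}+8 .$$

**Proposition 1** *Every $X\in\mathcal X(B)$ is a convex combination of matrices $zz^{\rm T}$ with $z\in\kappa(B)D^\circ$.*

Neither $m$ nor $n$ enters the factor $\kappa(B)$. The proof rests on the following rounding method.

**Procedure 1**

**Input:** *A symmetric matrix $Q$ and a number $B\ge1$.*

**Output:** *A random $z\in D^\circ$ with $\mathbb E\,z^{\rm T}Qz\ge s/\kappa(B)^2$, where $s=\max\{Q\bullet X\mid X\in\mathcal X(B)\}$.*

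**Step 0** *Find $X\in\mathcal X(B)$ with $Q\bullet X=s$.*

**Step 1** *Set $A_j=X^{1/2}G_jX^{1/2}$ and $a=\sqrt{2\ln B}+4$. Draw a standard Gaussian vector $g$ and solve (3).*

**Step 2** *Return $z=X^{1/2}y(g)/(a+3)$.*

**Lemma 4** *The output of Procedure 1 has the stated properties.*

**Proof.** We have $\operatorname{tr}A_j\le1$ and $\sum_jA_j=X\preceq BI$. Lemma 3 applies with $\eta=e^{8-4a}$ and shows that $z\in D^\circ$.

Put $Y=(a+3)^2\,\mathbb E\,zz^{\rm T}$ and $\beta=1-(1-\eta)^2$. By Lemma 3, $0\preceq X-Y\preceq\beta X$. Hence $(X-Y)/\beta\in\mathcal X(B)$, and the definition of $s$ gives $Q\bullet(X-Y)\le\beta s$. Thus $Q\bullet Y\ge(1-\eta)^2s$. Finally, $s\ge0$, and $(a+4)\eta\le1$ implies $(a+3)/(1-\eta)\le a+4=\kappa(B)$. **Q.E.D.**

**Proof of Proposition 1:** The set $\operatorname{conv}\{zz^{\rm T}\mid z\in\kappa(B)D^\circ\}$ is compact and convex. By Lemma 4, its support function dominates that of $\mathcal X(B)$. **Q.E.D.**

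### 4.2 Moment matrices of level $d$

We next split the second moments of a pseudo-expectation into a part that comes from actual points and a part with small eigenvalues.

**Proposition 2** *Let $L$ be a pseudo-expectation of level $d$, $1\le d\le m$. There are a random vector $\mu\in D_{\sqrt2}$ and a matrix $X\in\mathcal X(102m/d)$ such that, for every quadratic function $f(x)=x^{\rm T}Ax+2b^{\rm T}x+c$,*

$$L(f)=\mathbb Ef(\mu)+A\bullet X. \tag{5}$$

We shall multiply $L$ by random SOS polynomials whose average is nearly one. The next lemma supplies the normalizing factor.

**Lemma 5** *Let $k\ge1$ and $\varphi(t)=(1+t)^{k-1}(1+t+2k)$. There is a univariate SOS $\pi$ of degree $2k$ such that $0\le1-\pi\varphi\le(8/9)^k$ on $[0,1]$.*

**Proof.** With $s=1-t$ we have $1/\varphi=\prod_{i=1}^k(a_i-s)^{-1}$, where all $a_i\ge2$. All derivatives of this function of $s$ are positive for $s<2$. Let $\sum_l\gamma_ls^l$ be its Taylor series at $s=0$, and let $\pi$ be the sum of the terms with $l\le2k$. Clearly $\pi>0$ for $s\ge0$. For $s<0$ the Lagrange remainder is negative, so $\pi>1/\varphi>0$. Thus $\pi$ is positive on $\mathbb R$, and hence SOS. For $0\le s\le1$,

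$$0\le1-\pi\varphi=\varphi\sum_{l>2k}\gamma_ls^l\le\Big(\frac23\Big)^{2k}\varphi\sum_l\gamma_l\Big(\frac{3s}2\Big)^l=\Big(\frac49\Big)^k\prod_{i=1}^k\frac{a_i-s}{a_i-3s/2}\le\Big(\frac89\Big)^k.$$

**Q.E.D.**

**Proof of Proposition 2:** By (1), $L(\|x\|^2)\le m$. If $d\le3$, it therefore suffices to take $\mu=L(x)$ and $X=L(xx^{\rm T})-\mu\mu^{\rm T}$.

Otherwise let $k=\lceil d/3\rceil-1\ge1$, so that $3k\le d-1$. Put $\xi=x/\sqrt m$, $t=\|\xi\|^2$ and $w=(1,\xi)$. Let $\theta=(\theta_0,\theta')$ be standard Gaussian in $\mathbb R^{1+n}$. For any vector $u$, splitting $u$ along $w$ and $w^\perp$ gives

$$\mathbb E\,(u^{\rm T}\theta)^2(w^{\rm T}\theta)^{2k}=(2k-1)!!\,\|w\|^{2k-2}\big(\|u\|^2\|w\|^2+2k(u^{\rm T}w)^2\big). \tag{6}$$

Define

$$p_\theta(x)=\frac{\pi(t)\,\theta_0^2\,(w^{\rm T}\theta)^{2k}}{(2k-1)!!},\qquad \zeta_\theta=\sqrt m\,\frac{\theta'}{\theta_0},\qquad \omega(x)=1-\pi(t)\varphi(t).$$

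Each $p_\theta$ is an SOS of degree at most $6k\le2d-2$. Taking $u=(1,0)$ in (6) gives $\mathbb E\,p_\theta=1-\omega$. For a unit vector $v\in\mathbb R^n$, the choice $u=(v^{\rm T}\xi,-v)$ is orthogonal to $w$ and gives

$$\mathbb E\big[p_\theta\cdot(v^{\rm T}(x-\zeta_\theta))^2\big]=m\,\pi(t)(1+t)^k\big(1+(v^{\rm T}\xi)^2\big).$$

The expression in brackets is a polynomial in $(\theta,x)$, so $L$ commutes with this expectation. On $[0,1]$ we have $\pi(t)(1+t)^k\le(1+t)/(1+t+2k)\le1/(k+1)$. Lemma 2 and $L((v^{\rm T}\xi)^2)\le1$ therefore yield

$$\mathbb E\,L\big(p_\theta\cdot(v^{\rm T}(x-\zeta_\theta))^2\big)\le\frac{2m}{k+1}. \tag{7}$$

Lemmas 2 and 5 also give, for affine $\ell$,

$$0\le L(\omega\ell^2)\le(8/9)^kL(\ell^2). \tag{8}$$

In particular $\delta:=L(\omega)\in[0,1)$.

If $L(p_\theta)>0$, then $L_\theta(f)=L(p_\theta f)/L(p_\theta)$ is a pseudo-expectation of level one. If $L(p_\theta)=0$, then $L(p_\theta\|x\|^2)=0$ by (1), and positivity on squares forces $L(p_\theta f)=0$ for all quadratic $f$. Let $\mathbb E'$ denote expectation when $\theta$ has density $L(p_\theta)/(1-\delta)$ with respect to the Gaussian law. On quadratic functions we then have

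$$L=\mathbb E'L'_\theta,\qquad\text{where}\quad L'_\theta(f)=(1-\delta)L_\theta(f)+L(\omega f).$$

We have $L'_\theta(1)=1$. By (8), $L'_\theta$ is nonnegative on squares and satisfies $L'_\theta(\|F_jx+c_j\|^2)\le2$. Consequently

$$\mu_\theta=L'_\theta(x)\in D_{\sqrt2},\qquad X_\theta=L'_\theta(xx^{\rm T})-\mu_\theta\mu_\theta^{\rm T}\succeq0 .$$

This proves (5) with $\mu=\mu_\theta$ and $X=\mathbb E'X_\theta$. Applying (5) to $\|F_jx+c_j\|^2$ shows that $G_j\bullet X\le1$.

It remains to bound the eigenvalues of $X$. Let $x_\theta=L_\theta(x)$, so that $\|x_\theta\|^2\le m$. A second moment is smallest when taken about the mean. Using this for $L'_\theta$ and then for $L_\theta$, together with (8), we get

$$v^{\rm T}X_\theta v\le L'_\theta\big((v^{\rm T}(x-x_\theta))^2\big)\le(1-\delta)L_\theta\big((v^{\rm T}(x-\zeta_\theta))^2\big)+4m(8/9)^k .$$

Apply $\mathbb E'$, and use (7) and $(8/9)^k\le8/(k+1)$. The result is $v^{\rm T}Xv\le34m/(k+1)\le102m/d$. **Q.E.D.**

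Together, the two decompositions give the upper bound.

**Theorem 1** *Let $D$ be a bounded, strictly feasible intersection of $m$ ellipsoids as in Section 2. Let $1\le d\le m$ and $\rho=\sqrt{2\ln(m/d)}+13$. Every pseudo-expectation of level $d$ agrees on quadratic functions with a probability distribution on $D_\rho$. Consequently,*

$$\mathcal{FC}_+(D_\rho)\ \subseteq\ \{f\in\mathcal M_d\mid\deg f\le2\}\ \subseteq\ \mathcal{FC}_+(D).$$

**Proof.** Take $\mu$ and $X$ from Proposition 2. By Proposition 1, $X=\mathbb E\,zz^{\rm T}$ for a random $z\in\kappa(102m/d)D^\circ$. Take $z$ independent of $\mu$, and multiply it by an independent random sign. Then (5) becomes $L(f)=\mathbb Ef(\mu+z)$. Since $\sqrt2+\sqrt{2\ln102}+8<13$, we have $\mu+z\in D_\rho$. Lemma 1 gives the first inclusion, and the second is immediate. **Q.E.D.**

## 5 Non-Convex Quadratic Optimization

In this section the ellipsoids are concentric, $Q$ is any symmetric matrix, and

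$$\nu=\max\{x^{\rm T}Qx\mid x\in D\},\qquad\nu_d=\inf\{c\mid c-x^{\rm T}Qx\in\mathcal M_d\}.$$

As in [3], one indefinite constraint can be added.

**Corollary 1** *With $d$ and $\rho$ as in Theorem 1, we have $\nu\le\nu_d\le\rho^2\nu$. Moreover, let $G_0$ be symmetric, and suppose that $x^{\rm T}Qx\le1$ for all $x\in D$ with $x^{\rm T}G_0x\ge0$. Then $L(x^{\rm T}Qx)\le2\rho^2$ for every pseudo-expectation of level $d$ with $L(x^{\rm T}G_0x)\ge0$.*

**Proof.** The first claim holds because $\rho^2\nu-x^{\rm T}Qx\in\mathcal{FC}_+(D_\rho)$.

For the second, Theorem 1 and Carathéodory's theorem write $L(xx^{\rm T})/\rho^2$ as a convex combination of matrices $x_ix_i^{\rm T}$ with $x_i\in D$. Optimizing the weights by linear programming gives such a combination $X$ of at most two terms, with $G_0\bullet X\ge0$ and $Q\bullet X\ge L(x^{\rm T}Qx)/\rho^2$. By [21, Proposition 3], a matrix $X\succeq0$ with $G_0\bullet X\ge0$ is a sum of $\operatorname{rank}X$ matrices $pp^{\rm T}$ with $p^{\rm T}G_0p\ge0$. Each such $p$ lies in $D$, since $pp^{\rm T}\preceq X$. Hence $Q\bullet X\le2$. **Q.E.D.**

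For the next two results we dualize the semidefinite program in Procedure 1. It is bounded and strictly feasible, so there are $\lambda\ge0$ and $W\succeq0$ with

$$Q\preceq\sum_j\lambda_jG_j+W,\qquad\sum_j\lambda_j+B\operatorname{tr}W=s\le\kappa(B)^2\nu. \tag{9}$$

The first result is an S-procedure with constant multipliers that tolerates a few negative eigenvalues.

**Corollary 2** *For $1\le k\le m$ there is $\lambda\ge0$ with $\sum_j\lambda_j\le\kappa(m/k)^2\nu$ such that $\sum_j\lambda_jG_j-Q$ has fewer than $k$ negative eigenvalues.*

**Proof.** Take $B=m/k$ in (9), and add $w=\operatorname{tr}W/k$ to each $\lambda_j$. The new multipliers sum to $s$ and, by (1), satisfy $\sum_j\lambda_jG_j-Q\succeq wI-W$. Fewer than $k$ eigenvalues of $W$ exceed $w$. **Q.E.D.**

The second result avoids the large moment matrices of the hierarchy.

**Corollary 3** *Let $1\le k\le m$. By solving one semidefinite program, one problem (3), and at most $8^k$ concave quadratic maximization problems over $D$, each of size polynomial in $m$ and $n$, one obtains a number $U\ge\nu$ and a random $x\in D$ with*

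$$\mathbb E\,x^{\rm T}Qx\ge\frac U{1+\kappa(2m/k)^2}.$$

**Proof.** Take $B=2m/k$ in (9). For each $z$, the function

$$f_z(x)=x^{\rm T}\Big(Q-\sum_j\lambda_jG_j\Big)x-(x-z)^{\rm T}W(x-z)$$

is concave and is at most $x^{\rm T}Qx$.

Use an orthonormal eigenbasis of $W$, in order of decreasing eigenvalues. Let $Z$ consist of the $z\in\sqrt{m/k}\,\mathbb Z^n$ with $\|z\|^2\le m$ and $z_i=0$ for $i>k$. The corresponding integer vectors have $\ell_1$-norm at most $k$, so $|Z|\le2^k\binom{2k}k\le8^k$. Let $s'=\max_{z\in Z}\max_{x\in D}f_z(x)$, attained at $x'$.

Any $x\in D$ has $\|x\|^2\le m$. Round its first $k$ coordinates toward zero and set the others to zero. This gives $z\in Z$ with

$$(x-z)^{\rm T}W(x-z)\le\frac mk\operatorname{tr}W+\frac{\operatorname{tr}W}k\|x\|^2\le B\operatorname{tr}W .$$

Hence $x^{\rm T}Qx\le s+s'=:U$. The better of $x'$ and the output of Procedure 1 has expected value at least $\max\{s',s/\kappa(B)^2\}\ge U/(1+\kappa(B)^2)$. **Q.E.D.**

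## 6 Lower Bounds

### 6.1 A random polytope

Fix $0<\gamma<1$. For a large real number $R$ and an integer $d\ge1$, let $K=2^h$ satisfy $(\ln R)^3\le K<2(\ln R)^3$, and put

$$n=K^{10}d,\qquad\Delta=\lfloor R/K^{12}\rfloor,\qquad\tau=\frac{(1+\gamma)^2}{2\ln R}.$$

Here $o(1)$ refers to $R\to\infty$, uniformly in $d$. Index $\mathbb R^K$ by $\Lambda=\mathbb F_2^h$, and let $H$ be the symmetric orthogonal matrix with entries $(-1)^{\alpha\cdot l}/\sqrt K$. Split the $n$ variables into $K$ equal blocks, one for each $l\in\Lambda$.

We draw $Kn$ *gadgets*, making all choices uniformly and independently. Gadget $i$ picks one variable from each block and multiplies it by a sign. This defines a linear map $z_i(x)=(z_{i,l}(x))_{l\in\Lambda}$. The gadget also picks $\Delta$ vectors $\varepsilon\in\{\pm1\}^K$, and $\mathcal A_i$ consists of the unit vectors $H\varepsilon/\sqrt K$. Let

$$P=\{x\in[-1,1]^n\mid |a^{\rm T}z_i(x)|\le1\text{ for all }i\text{ and all }a\in\mathcal A_i\}.$$

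For large $R$, this polytope is an intersection of at most $n+Kn\Delta\le Rd$ slabs with unit normals.

We use Kolmogorov's lower exponential bound [12, Lemma 8.1] in the following form. There is $\delta=\delta(\gamma)>0$ such that, for a uniform sign vector $\varepsilon$, whenever $0<\|w\|\le\delta t$ and $t\|w\|_\infty\le\delta\|w\|^2$,

$$\mathbb P\{\varepsilon^{\rm T}w>t\}\ge\exp\Big(-\frac{(1+\gamma)t^2}{2\|w\|^2}\Big). \tag{10}$$

**Lemma 6** *With probability $1-o(1)$, every $x\in P$ satisfies $\|x\|^2<\tau n$.*

**Proof.** Otherwise, by scaling, $P$ contains a point of squared norm $\tau n$. Round its coordinates toward zero to multiples of $1/K$. The resulting grid point $x\in[-1,1]^n$ satisfies $(\tau-2/K)n\le\|x\|^2\le\tau n$, and for every $i$,

$$a^{\rm T}z_i(x)\le1+K^{-1/2}\qquad\text{for all }a\in\mathcal A_i. \tag{11}$$

Fix a grid point with such a norm, and consider one gadget. Put $w=Hz_i(x)$. Then $\|w\|^2=\|z_i(x)\|^2$ is a sum of independent variables in $[0,1]$, with mean $K\|x\|^2/n$. Since $\tau K\to\infty$, Chebyshev's inequality gives $\|w\|^2=(1+o(1))\tau K$ with probability $1-o(1)$. Hoeffding's inequality, applied to the signs in $z_i$, gives $\|w\|_\infty\le\ln K$ except with probability $2Ke^{-(\ln K)^2/2}=o(1)$.

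Condition on such a $w$, and let $t=\sqrt K+1$. Then $\|w\|/t=o(1)$ and

$$t\|w\|_\infty/\|w\|^2=O\big(\ln K/(\tau\sqrt K)\big)=o(1).$$

By (10), each of the $\Delta=R^{1-o(1)}$ independent vectors $a$ violates (11) with probability at least $R^{-(1+o(1))/(1+\gamma)}$. Therefore, for large $R$, one gadget satisfies (11) with probability at most $1/2$, uniformly in the grid point. A union bound over the grid leaves probability at most $(2K+1)^n2^{-Kn}=o(1)$. **Q.E.D.**

**Lemma 7** *With probability $1-o(1)$, any $s\le12d$ gadgets together pick at least $(K-3/2)s$ distinct variables.*

**Proof.** Reveal the $Ks$ choices of $s$ fixed gadgets in turn. Each repeats an earlier choice with conditional probability at most $Ks/n$. With $r=\lceil3s/2\rceil$, the probability that some $s$ gadgets fail is at most

$$\binom{Kn}s\binom{Ks}r\Big(\frac{Ks}n\Big)^r\le\Big(\frac{3Kn}s\Big)^s\Big(\frac{2K^2s}n\Big)^{3s/2}\le\Big(\frac{30}K\Big)^s,$$

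because $s/n\le12K^{-10}$. The sum over $s\ge1$ is $o(1)$. **Q.E.D.**

Fix gadgets that have both properties. A *check* is a set $C\subseteq\Lambda$ of even size whose elements sum to zero. The checks form a group under $\triangle$, and a nonempty check has at least four elements. Write $z_{i,C}=\prod_{l\in C}z_{i,l}(x)$.

**Lemma 8** *There is a linear functional $L$ on the polynomials modulo $x_1^2=\dots=x_n^2=1$, with $L(1)=1$ and with values in $\{0,\pm1\}$ on monomials, such that:*

1. *$L(p^2)\ge0$ if $\deg p\le d$;*
2. *$L(p\,z_{i,C})=L(p)$ if $C$ is a check and $\deg p+|C|\le6d$;*
3. *$L\big(p\,(1-(a^{\rm T}z_i)^2)\big)=0$ if $a\in\mathcal A_i$ and $\deg p\le2d-2$.*

**Proof.** For a family $\mathbf C=(C_i)$ of checks, one for each gadget, let $|\mathbf C|$ count the nonempty members. The product $\prod_iz_{i,C_i}$ reduces to $\chi(\mathbf C)x^{\partial\mathbf C}$, where $\chi(\mathbf C)=\pm1$ and $x^S=\prod_{v\in S}x_v$. Both $\chi$ and $\partial$ are group homomorphisms. Each repeated choice of a variable cancels at most two factors, so Lemma 7 gives

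$$|\partial\mathbf C|\ge4|\mathbf C|-3|\mathbf C|=|\mathbf C|\qquad\text{if }|\mathbf C|\le12d. \tag{12}$$

Let $\mathcal D$ consist of the sets $S$ with $|S|\le6d$ that equal $\partial\mathbf C$ for some $\mathbf C$ with $|\mathbf C|\le12d$. By (12), such a family has $|\mathbf C|\le6d$. It is unique, by (12) applied to the sum of two such families. Put $\chi(S)=\chi(\mathbf C)$. Adding families shows that

$$S,S'\in\mathcal D,\ \ |S\triangle S'|\le6d\quad\Longrightarrow\quad S\triangle S'\in\mathcal D,\ \ \chi(S\triangle S')=\chi(S)\chi(S'). \tag{13}$$

Define $L(x^S)=\chi(S)$ for $S\in\mathcal D$, and $L(x^S)=0$ otherwise.

By (13), the condition $S\triangle S'\in\mathcal D$ is an equivalence relation on the sets of size at most $d$. The number $L(x^Sx^{S'})$ vanishes for inequivalent sets. Within the class of $S_0$ it equals $\chi(S\triangle S_0)\chi(S'\triangle S_0)$. The moment matrix thus consists of positive semidefinite blocks of rank one, which proves part 1.

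For part 2, write $z_{i,C}=\chi(S')x^{S'}$ with $S'\in\mathcal D$, and let $|S|+|C|\le6d$. By (13), either both or neither of $S$ and $S\triangle S'$ belong to $\mathcal D$. In both cases $L(x^Sz_{i,C})=L(x^S)$.

For part 3, let $e\in\Lambda$. The set $\{l\}\triangle\{l+e\}\triangle\{l'\}\triangle\{l'+e\}$ is a check of size at most four. By part 2, the number $L(p\,z_{i,l}z_{i,l+e})$ does not depend on $l$. Call it $\beta_e$, and note that $\beta_0=L(p)$. For $a=H\varepsilon/\sqrt K$ we have

$$\sum_la_la_{l+e}=\frac1K\sum_\alpha\varepsilon_\alpha^2(-1)^{\alpha\cdot e},$$

which is $1$ for $e=0$ and $0$ otherwise. Hence $L(p\,(a^{\rm T}z_i)^2)=\sum_e\beta_e\sum_la_la_{l+e}=L(p)$. **Q.E.D.**

### 6.2 Multipliers of bounded degree

**Theorem 2** *For every $\epsilon>0$ there is $R_0$ with the following property. Whenever $d\ge1$ and $m/d\ge R_0$, there is a quadratic form $Q$ with $Q\le1$ on $[-1,1]^m$ for which no identity*

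$$(2-\epsilon)\ln(m/d)-Q(y)=\sigma(y)+\sum_{j=1}^mp_j(y)(1-y_j^2)$$

*holds with $\sigma$ SOS of degree at most $2d$ and arbitrary polynomials $p_j$ of degree at most $2d-2$. Consequently, over all bounded intersections of $m$ concentric ellipsoids and all quadratic forms with positive maximum $\nu$, the level-$d$ bound $\nu_d$ satisfies*

$$\sup\frac{\nu_d}\nu=(2+o(1))\ln\frac md\qquad\text{as }\frac md\to\infty .$$

**Proof.** Choose $\gamma$ with $2/(1+\gamma)^2>2-\epsilon$, and let $R=m/d$. Repeating slabs if necessary, write $P=\{x\mid|\ell_j(x)|\le1,\ j=1,\dots,m\}$, with $\ell_j(x)=x_j$ for $j\le n$. Consider

$$Q(y)=\frac1{\tau n}\Big(\sum_{j\le n}y_j^2-\lambda\sum_{j>n}\big(y_j-\ell_j(y_1,\dots,y_n)\big)^2\Big).$$

By compactness, as $\lambda\to\infty$ its maximum over the cube tends to $\max_P\|x\|^2/(\tau n)<1$. Fix $\lambda$ so large that $Q\le1$ on the cube.

Substitute $y_j=\ell_j(x)$ in the supposed identity and apply $L$. By Lemma 8, the right side becomes nonnegative. The left side becomes $(2-\epsilon)\ln R-1/\tau<0$, a contradiction. The last assertion follows from this example and Corollary 1. **Q.E.D.**

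Since the $p_j$ are arbitrary, allowing products of constraints does not help. The constant in Corollary 2 is also asymptotically optimal. Indeed, take $P$ with $d=k$ and the objective $\|x\|^2$. If $\sum_j\lambda_jG_j-I$ has fewer than $k$ negative eigenvalues, then taking traces gives $\sum_j\lambda_j\ge n-k=(1-o(1))n$, whereas $\nu<\tau n$.

### 6.3 Arbitrary LMI descriptions

A cone has an *LMI description of size $s$* if it is a linear image of the intersection of the $s\times s$ positive semidefinite cone with a linear subspace.

We use the following result of Lee, Raghavendra and Steurer [13, Theorem 3.8], in which expectations are uniform. Let $f:\{\pm1\}^r\to[0,1]$ and $0<\delta\le1$. Suppose that $\Gamma:\{\pm1\}^r\to\mathbb R$ satisfies $\mathbb E\Gamma=1$, $\mathbb E\Gamma p^2\ge0$ whenever $\deg p\le d$, and $\mathbb E\Gamma f<-\delta$. Let $N\ge2r$. Suppose that $f(u_S)=A_S\bullet B_u$ for all $u\in\{\pm1\}^N$ and all $r$-element sets $S\subseteq\{1,\dots,N\}$, where $A_S,B_u\succeq0$ have order $s$. Then, for an absolute constant $c_0>0$,

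$$s\ge\Big(\frac{c_0\delta N}{dr^2\|\Gamma\|_\infty\ln N}\Big)^{d/2}\Big(\frac\delta{\|\Gamma\|_\infty}\Big)^{3/2}\sqrt{\mathbb Ef}. \tag{14}$$

**Theorem 3** *Let $0<\epsilon<2$ and $c>0$, and put $\rho^2=(2-\epsilon)\ln m$. For all sufficiently large $m$ there is a bounded intersection $D$ of $m$ concentric slabs such that no cone $\mathcal K$ with*

$$\mathcal{FC}_+(D_\rho)\subseteq\mathcal K\subseteq\mathcal{FC}_+(D)$$

*has an LMI description of size at most $m^c$.*

**Proof.** Choose $\gamma>0$ with $2(1-2\gamma)/(1+\gamma)^4\ge2-\epsilon$. Use the construction of Section 6.1 with $R=m^{1-2\gamma}$ and $d=\lceil\sqrt{\ln m}\,\rceil$. Let $P_i=\{w\in[-1,1]^K\mid|a^{\rm T}w|\le1\ \forall a\in\mathcal A_i\}$, and define

$$Q(x,w)=\|x\|^2-Kn\sum_i\|w_i-z_i(x)\|^2 .$$

Suppose that $x\in[-1,1]^n$ and $w_i\in P_i$ for all $i$. If $Q(x,w)\ge0$, then $\|w_i-z_i(x)\|\le K^{-1/2}$ for all $i$, so that $x/(1+K^{-1/2})\in P$. Hence, for large $m$,

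$$Q\le(1+\gamma)\tau n\le\frac n{(1+\gamma)\rho^2}\qquad\text{on }[-1,1]^n\times\prod_iP_i. \tag{15}$$

Let $\Lambda_0\subseteq\Lambda$ consist of zero and the $h$ unit vectors. Each $l\in\Lambda$ is the sum of a unique subset $I(l)\subseteq\Lambda_0$ of odd size. For $b\in\{\pm1\}^{\Lambda_0}$, put $w(b)_l=\prod_{l'\in I(l)}b_{l'}$. This vector has the form $\pm((-1)^{\alpha\cdot l})_l$. Thus $Hw(b)$ is $\pm\sqrt K$ times a coordinate vector, and $w(b)\in P_i$ for every $i$. Consider

$$F(x,b)=\frac n{1+\gamma}-Q\big(x,(w(b_i))_i\big)$$

as a function of $r=n+Kn(h+1)$ signs. It has degree at most $h+2\le2d$. By (15) and its definition, $n/4\le F\le5K^3n^2$.

Let $\hat L$ be obtained by substituting $b_{i,l}=z_{i,l}(x)$ and then applying $L$. Since $I(l)\triangle\{l\}$ is a check, Lemma 8 shows that $\hat L$ annihilates each $(w(b_i)_l-z_{i,l})^2$. Therefore $\hat L(F)=-\gamma n/(1+\gamma)$. Put

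$$f=\frac F{5K^3n^2},\qquad\Gamma(v)=\sum_{|S|\le2d}\hat L(v^S)\,v^S\quad(v=(x,b)),\qquad\delta=\frac\gamma{20K^3n}.$$

These satisfy the hypotheses preceding (14), and $\|\Gamma\|_\infty\le(r+1)^{2d}$.

Now let $N=\lfloor m^{\gamma/(h+1)}\rfloor$. Let $D$ be the product of $[-1,1]^N$ and one copy of $P_i$ for every gadget $i$ and every tuple $T\in\{1,\dots,N\}^{h+1}$. Denote its coordinates by $u$ and $w_{i,T}$. It is defined by at most $N+KnN^{h+1}(K+\Delta)\le m$ slabs, and we repeat slabs to reach $m$. Each $u\in\{\pm1\}^N$ gives a point $y_u\in D$ by setting $w_{i,T}=w(u_T)$.

List an $r$-element set $S$ in increasing order, and cut it into an $n$-tuple $T_0$ and $(h+1)$-tuples $T_i$. Define the quadratic function

$$f_S=\frac1{5K^3n^2}\Big(\frac n{1+\gamma}-Q\big(u_{T_0},(w_{i,T_i})_i\big)\Big).$$

By (15), $f_S\in\mathcal{FC}_+(D_\rho)\subseteq\mathcal K$. Moreover, $f_S(y_u)=f(u_S)$.

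Suppose that $\mathcal K$ has an LMI description of size $s$, with subspace $V$. Passing to a face of the semidefinite cone, we may assume that $V$ contains a positive definite matrix. Choose $A_S\succeq0$ in $V$ with image $f_S$. Evaluation at $y_u$ is nonnegative on $\mathcal K$, so by semidefinite duality it is represented on $V$ by some $B_u\succeq0$. Thus $f(u_S)=A_S\bullet B_u$, and (14) applies.

The numbers $d$, $r$, $1/\delta$ and $1/\mathbb Ef$ are bounded by powers of $\ln m$, and $h=O(\ln\ln m)$. Hence these numbers and $\|\Gamma\|_\infty$ are all $N^{o(1)}$. It follows that $s\ge N^{(1/2-o(1))d}$. This exceeds $m^c$ for large $m$, because $d/h\to\infty$. **Q.E.D.**

## 7 Conclusion

For quadratic forms over $m$ concentric ellipsoids, the worst-case loss $2\ln m$ of the S-procedure becomes $2\ln(m/d)$ at level $d$, to leading order. The same loss results from constant multipliers if fewer than $d$ negative eigenvalues are tolerated. Both upper bounds come from Proposition 1, which decomposes a dual matrix exactly into rank-one terms from an enlarged domain.

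Three questions remain open here. First, Theorem 3 shows that a smaller leading constant requires LMIs of superpolynomial size, but it does not show that the hierarchy is optimal among all LMIs of comparable size. Second, the upper bounds apply to forms with zero diagonal on $\{\pm1\}^m$, as studied in [6], whereas the forms in Theorem 2 have a nonzero diagonal. The sharp constant for that subclass is therefore not determined. Third, Corollary 3 counts convex programs solved exactly, and we have not analyzed its bit complexity.
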